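\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\clT}{\mathcal T}
\newcommand{\clP}{\mathcal P}
\newcommand{\clC}{\mathcal C}
\newcommand{\clD}{\mathcal D}
\newcommand{\clW}{\mathcal W}
\newcommand{\RL}{\mathbb R}
\newcommand{\BBE}{\mathbb E}
\newcommand{\IND}{\mathbb I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\weakly}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{pf}[1]{\par\medskip\noindent{\em #1. }}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Context-Tree Weighting on Most Types:\\
Counterexamples and Sharp Pointwise Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
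The prior predictive likelihood of the Bayesian Context Trees (BCT)
framework has been stated to be pointwise optimal, meaning that it
cannot be substantially improved on most strings of most $T$-types, for
any tree model $T$. We determine how far it can be improved in this
sense, for a fixed alphabet size $m$ and a fixed maximal depth, as the
sample size $n$ grows. The bound behind the claim, read with the
maximised likelihood, holds if and only if $T$ equals its finite-state
closure $\bar T$. We replace it by a bound that is valid for every $T$
and is attained by a single sequential probability assignment. Up to
terms bounded in probability, every mixture of context trees with
independent leaf parameters falls short of this bound by at least
$\frac12\Delta(T)\log n$, and BCT falls short by exactly that amount. Here
$\Delta(T)=(m-1)|\bar T|-d(T)$, where $n^{d(T)}$ is the order of the
number of $T$-types. For all but a vanishing fraction of the trees with
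$k$ internal nodes, $\Delta(T)=k^{3/2+o(1)}$, while $d(T)=O(k)$. For most
types of these trees, as $n\to\infty$ and then $k\to\infty$, the original
bound asserts that nearly $\log m$ nats per symbol are needed, whereas
BCT uses $k^{-1/2+o(1)}$.
\end{abstract}

\section{Introduction}

Suppose a probability must be assigned to a string $x_1^n$ over an
alphabet of $m$ symbols, with no knowledge of how the string was
produced. A standard approach is to compete with the variable-memory
Markov chains of Rissanen~\cite{ris83}, each of which is described by a
tree $T$ of contexts and by one distribution for each of its $|T|$
leaves. The context-tree weighting (CTW) algorithm~\cite{wst} averages
over all such chains up to a given depth $D$. In the Bayesian Context
Trees (BCT) framework~\cite{bct}, this average is the prior predictive
likelihood $P_D^*$.

Kontoyiannis~\cite{K} shows that, on every string, $\log P_D^*$ is at
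most $\frac{(m-1)|T|}{2}\log n+O(1)$ below the log-likelihood of the best
chain with model $T$, and gives three converses. One holds in
expectation and one is a minimax bound. The third,
\cite[Theorem~3.3]{K}, is pointwise: It states that every probability
assignment pays essentially this penalty on most strings of most
$T$-types. It is deduced from a theorem of Weinberger, Merhav and
Feder~\cite{wmf} on finite-state machines. But the contexts of a tree
need not be the states of such a machine, since the current context and
the next symbol may fail to determine the next context. To obtain a
machine, $T$ must be enlarged to its closure $\bar T$~\cite{msw04}.

The purpose of this paper is to find the best performance possible on
most $T$-types, for every tree, and to measure how far $P_D^*$ is from
it. When $T\neq\bar T$, both terms of the pointwise bound change. The
empirical entropy must be replaced by a strictly smaller quantity, so
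the bound is violated, by $P_D^*$ itself, by an amount linear in $n$.
And the number of parameters must be replaced by the dimension $d(T)$ of
the set of types, which is less than $m|T|$.

Our main lower bound says that a mixture of context trees of fixed
maximal depth with independent leaf parameters has to pay for all
$(m-1)|\bar T|$ parameters of the closure, however its priors are chosen.
This number can be quadratic in $|T|$, and it is $|T|^{3/2+o(1)}$ for a
typical large tree. A mixture of maximum-entropy chains pays only for
$d(T)$ parameters.

Section~\ref{s:prelim} sets up the notation. The results are stated in
Section~\ref{s:main}, which ends with a discussion of earlier work, and
they are proved in Section~\ref{s:proofs}.

\section{Preliminaries: Trees, Types and Closures}
\label{s:prelim}

Throughout, $A=\{0,\ldots,m-1\}$ with $m\ge2$, and logarithms are
natural. The maximal depth $D\ge1$, the hyperparameter $\beta\in(0,1)$
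and the initial context $x_{-D+1}^0$ are arbitrary, and they stay fixed
as $n\to\infty$. We write $x$ for $x_1^n$. All strings, including
contexts, are written with the most recent symbol {\em last}.

\subsection{Models and the prior predictive likelihood}

Let $\clT(D)$ be the class of proper $m$-ary trees of depth at most $D$.
A tree $T$ is identified with its set of leaves, so that each string $u$
of length at least $D$ has exactly one suffix $s(u)\in T$, its context.
The set $I(T)$ of internal nodes consists of the proper suffixes of the
leaves, and $|T|=1+(m-1)|I(T)|$. A string has a suffix in $T$ if and only
if it is not in $I(T)$. A chain {\em has model $T$} if its transition
probabilities depend on the past only through its context in $T$.

Let $a_s(j)$ be the number of times $1\le i\le n$ at which $x_i=j$ has
context $s$. Put $M_s=\sum_ja_s(j)$ and
$a(x)=(a_s(j))\in\RL^{T\times A}$. For $z\in\RL^{T\times A}$ with
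nonnegative entries, let
\[
z(s)=\sum_jz(s,j),\qquad
\hat h(z)=-\sum_{s,j}z(s,j)\log\frac{z(s,j)}{z(s)}.
\]
With $\hat h_T(x)=\hat h(a(x)/n)$, the maximised likelihood is
\[
\hat P(x|T):=\sup_\theta\prod_{s\in T}\prod_{j\in A}\theta_s(j)^{a_s(j)}
=e^{-n\hat h_T(x)}.
\]

The prior predictive likelihood is
$P_D^*(x)=\sum_{S\in\clT(D)}\pi_D(S)P(x|S)$. Here $P(x|S)$ is the
likelihood averaged over independent Dirichlet$(1/2,\ldots,1/2)$
parameters, and $\pi_D(S)=(1-\beta)^{|I(S)|}\beta^{|S|-L_D(S)}$, where
$L_D(S)$ is the number of leaves at depth $D$. The Krichevsky--Trofimov
inequality~\cite[Lemma~4.2]{K} gives
\begin{equation}
\log P(x|S)\ge-n\hat h_S(x)-\frac{(m-1)|S|}{2}\log n-|S|\log m .
\label{eq:KT}
\end{equation}

\subsection{Most strings of most types}

A {\em $T$-type} is a class of all the strings in $A^n$ that share a value of
$a(x)$, and $M_n(T)$ is the number of $T$-types. Call a sequence of sets
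$B_n\subset A^n$ {\em $\epsilon$-negligible} if the fraction of $T$-types
$\tau$ with $|B_n\cap\tau|>n^{-\epsilon/3}|\tau|$ tends to zero.
Theorem~3.3 of~\cite{K} implies that, for every $T$, every $\epsilon>0$
and every consistent sequence of distributions $Q_n$ on $A^n$,
\begin{equation}
\log Q_n(x)\le-n\hat h_T(x)-(1-\epsilon)\frac{(m-1)|T|}{2}\log n
\label{eq:claim}
\end{equation}
outside an $\epsilon$-negligible sequence of sets. That theorem is stated
with the likelihood of an arbitrary parameter vector in place of
$\hat P(x|T)$. We work with~(\ref{eq:claim}), which is weaker and is the
form invoked in its proof.

It is convenient to choose a $T$-type uniformly at random, and then a
string $X$ uniformly from it. The law of $X$ is
\[
U_n(x)=\frac{1}{M_n(T)\,|\tau(x)|},
\]
where $\tau(x)$ is the type of $x$. We write $O_P(1)$ for a sequence of
random variables that is bounded in probability, and $\weakly$ for
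convergence in distribution.

\subsection{The closure and the type polytope}

The {\em closure} $\bar T\in\clT(D)$ of $T$ is the tree whose internal
nodes are all the substrings of the internal nodes of $T$. We call $T$
{\em closed} if $T=\bar T$. This holds exactly when $sj$ has a suffix in
$T$ for all $s\in T$ and $j\in A$, that is, when the leaves are the
states of a finite-state machine~\cite{msw04}.

Let $\clP$ be the polytope of probability vectors $\mu$ on $A^{D+1}$ whose
marginals on the first $D$ and on the last $D$ symbols agree. For
$u\in A^D$ write $\mu(u)=\sum_j\mu(uj)$, and define
\[
H(\mu)=-\sum_{u,j}\mu(uj)\log\frac{\mu(uj)}{\mu(u)},\qquad
(\Pi\mu)(s,j)=\sum_{u:\,s(u)=s}\mu(uj).
\]
The {\em type polytope} of $T$ is $K=\Pi\clP$. We denote its dimension by
$d(T)$ and the uniform distribution on it by $\nu$. For $z\in K$, let
\[
h(z)=\max\{H(\mu):\mu\in\clP,\ \Pi\mu=z\}.
\]
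This is the largest entropy rate of a stationary process that gives
probability $z(s,j)$ to each string $sj$. In particular, $K$ and $h$ do
not depend on $D$, and $h\le\hat h$. Finally, let $z(x)$ be the point of
$K$ nearest to $a(x)/n$, and put
\[
h_T(x)=h(z(x)),\qquad \Delta(T)=(m-1)|\bar T|-d(T).
\]

\begin{proposition}
\label{p:dim}
For every $T\in\clT(D)$,
\[
(m-1)|T|\le d(T)\le\min\{m|T|-1,\ (m-1)|\bar T|\}.
\]
The first inequality is an equality if and only if $T$ is closed.
\end{proposition}

\section{Main Results: Sharp Bounds and Counterexamples}
\label{s:main}

In Sections~\ref{s:sharp}--\ref{s:fail}, $T\in\clT(D)$ is fixed,
$X\sim U_n$, and $n\to\infty$.

\subsection{The best pointwise performance}
\label{s:sharp}

The first result identifies the benchmark that takes the place
of~(\ref{eq:claim}).

\begin{theorem}
\label{t:sharp}
$(i)$ Every sequence of distributions $Q_n$ on $A^n$, consistent or not,
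satisfies
\begin{equation}
\log Q_n(X)\le-nh_T(X)-\frac{d(T)}2\log n+O_P(1).
\label{eq:sharp}
\end{equation}
Also, for every $\epsilon>0$, the sets on which
$\log Q_n(x)>-nh_T(x)-(1-\epsilon)\frac{d(T)}2\log n$ are
$\epsilon$-negligible.

$(ii)$ There is a consistent sequence $\{Q_n^\circ\}$, not depending on
$T$, such that $Q_n^\circ(x)\ge\frac12P_D^*(x)$ for all $n$ and $x$, and
such that~{\em(\ref{eq:sharp})} holds with equality for every $T\in\clT(D)$.
\end{theorem}

\subsection{A lower bound for context-tree mixtures}

By a {\em context-tree mixture} we mean a sequence of the form
\begin{equation}
Q_n(x)=\sum_{S\in\clT(D)}\pi_n(S)\prod_{s\in S}
\int\prod_{j\in A}\vartheta(j)^{a_s(j)}\,w_{n,S,s}(d\vartheta),
\label{eq:mix}
\end{equation}
where $\pi_n$ is any distribution on $\clT(D)$ and the $w_{n,S,s}$ are any
probability measures on the simplex. These priors may be singular, and
they may be chosen with knowledge of both $n$ and $T$. The next theorem
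bounds the code length of all such mixtures from below.

\begin{theorem}
\label{t:mix}
Every context-tree mixture satisfies
\begin{equation}
-\log Q_n(X)\ge nh_T(X)+\frac{(m-1)|\bar T|}2\log n+O_P(1).
\label{eq:mixbound}
\end{equation}
Equality holds for $P_D^*$, and the BCT posterior probability of the
model $\bar T$ tends to one in probability.
\end{theorem}

So $P_D^*$ is optimal among the mixtures~(\ref{eq:mix}). Combining the
two theorems gives the exact amount by which it can be improved outside
that class.

\begin{corollary}
\label{c:gap}
Every sequence of distributions $Q_n$ satisfies
\[
\log\frac{Q_n(X)}{P_D^*(X)}\le\frac{\Delta(T)}2\log n+O_P(1).
\]
Equality holds for $Q_n^\circ$, which loses at most $\log2$ to $P_D^*$ on
any string.
\end{corollary}

For a small example, take $m=2$ and $T=\{1,10,000,0100,1100\}$. The
closure has the additional internal nodes $1$ and $10$, so $|\bar T|=7$.
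The ten coordinates of any $z\in K$ sum to one, and stationarity gives
\begin{gather*}
z(1,0)=z(10),\qquad z(10,0)=z(0100)+z(1100),\\
z(000,1)=z(0100,0)+z(1100,0).
\end{gather*}
Hence $d(T)\le6$, and Proposition~\ref{p:dim} gives $d(T)=6$. On most
strings of most $T$-types, $P_D^*$ can therefore be improved by a factor
of order $\sqrt n$, and no more.

For a large example, take $m=2$ and
$I(T)=\{0^i:0\le i\le\ell\}\cup\{1^j0^\ell:1\le j\le\ell\}$. Then
$|T|=2\ell+2$ and $|\bar T|=(\ell+1)^2+1$, so
$\Delta(T)\ge\ell^2-2\ell-1$. No faster order of growth is possible,
since always $|I(\bar T)|\le1+\sum_{v\in I(T)}|v|=O(|T|^2)$.

\subsection{When the original bound holds}
\label{s:fail}

Part~$(i)$ of the following theorem is the finite-state case treated
in~\cite{wmf}. Part~$(ii)$ shows that it extends to no other tree.

\begin{theorem}
\label{t:dich}
$(i)$ If $T$ is closed, then for every $\{Q_n\}$ and every $\epsilon>0$,
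the bound~{\em(\ref{eq:claim})} holds outside an $\epsilon$-negligible
sequence of sets.

$(ii)$ If $T$ is not closed, then, with $Z\sim\nu$,
\[
\frac1n\log\frac{P_D^*(X)}{\hat P(X|T)}\weakly\hat h(Z)-h(Z),
\]
and the limit is strictly positive with probability one. Consequently,
for $Q_n=P_D^*$ and every $\epsilon>0$, the fraction of $T$-types in which
more than half of the strings violate~{\em(\ref{eq:claim})} tends to one.
\end{theorem}

This does not conflict with the other two converses in~\cite{K}, which
concern expectations under chains with model $T$, and worst-case
strings.

\subsection{Typical models}

For most large trees, the first-order term of~(\ref{eq:claim}) is wrong
by nearly the largest possible amount, and the coefficient of $\log n$
paid by $P_D^*$ exceeds the optimal one by an unbounded factor. Note
that, for $D>k$, the prior $\pi_D$ conditioned on $|I(T)|=k$ is uniform
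over all proper $m$-ary trees with $k$ internal nodes.

\begin{theorem}
\label{t:typ}
Fix $m\ge2$ and $\epsilon>0$. As $k\to\infty$, the fraction of proper
$m$-ary trees $T$ with $k$ internal nodes that have both of the following
properties tends to one.
\begin{itemize}
\item[$(i)$] $k^{3/2-\epsilon}<\Delta(T)<k^{3/2+\epsilon}$.
\item[$(ii)$] For every fixed $D$ with $T\in\clT(D)$, every $\beta$ and
every initial context, the event
\[
\hat h_T(X)>\log m-k^{-1/2+\epsilon}
\quad\mbox{and}\quad
k^{-1/2-\epsilon}<-\frac1n\log P_D^*(X)<k^{-1/2+\epsilon}
\]
has $U_n$-probability at least $1-\epsilon$ for all sufficiently large $n$.
\end{itemize}
\end{theorem}

\subsection{History and bibliographical remarks}

Lower bounds for most strings of most types were introduced by
Weinberger, Merhav and Feder~\cite{wmf}, as a deterministic counterpart
of Rissanen's bound~\cite{ris84}. Once the number and the sizes of the
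types are known, Theorem~\ref{t:sharp}$(i)$ follows by the same kind of
counting argument.

The closest earlier work is that of Mart\'in, Seroussi and Weinberger.
They studied the closure, including its possible quadratic size,
in~\cite{msw04}; see also~\cite{zhang}. In~\cite{msw12} they showed that
the theory of finite-state types does not carry over to trees, gave an
exact formula for the size of a tree type, and found the number of types
up to a constant factor. Thus $M_n(T)\asymp n^{d(T)}$, with a
combinatorial expression for the exponent, is their result.
In~\cite{msw14} they showed that coding the type uniformly is in general
suboptimal in expectation under tree sources, and they designed an
optimal nonuniform code. We need the distribution of a uniformly chosen
type and of the strings within it, so the required estimates are derived
directly in Lemma~\ref{l:types}. Estimates of the same form for
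exponential families appear in~\cite{iri}.

A tree model is an exponential family of Markov kernels exactly when it
is closed~\cite{tk,tn}. Proposition~\ref{p:dim} is essentially a
restatement of this fact and of the results of~\cite{msw12}. Takeuchi and
Barron~\cite{tb} enlarge tree models by local exponential tilting in
order to attain the minimax regret, and $Q_n^\circ$ uses an enlargement
in the same spirit. Lemma~\ref{l:gibbs} is standard~\cite{nagaoka}, as is
the principle that strings with prescribed counts resemble a
maximum-entropy chain~\cite{ccc}.

To our knowledge, Theorems~\ref{t:mix}, \ref{t:dich}$(ii)$
and~\ref{t:typ} and Corollary~\ref{c:gap} are new, as is
Theorem~\ref{t:sharp} for trees that are not closed. We do not treat
depths that grow with $n$, and we do not claim that $Q_n^\circ$ can be
computed as efficiently as $P_D^*$.

\section{Proofs}
\label{s:proofs}

Fix $T$ and write $d=d(T)$. Let $V$ be the linear space parallel to the
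affine hull of $K$, and let $K^\circ$ be the relative interior of $K$.
Norms are Euclidean.

We begin by constructing the chains that attain $h$. For $u\in A^D$, let
$u\circ j$ be the last $D$ symbols of $uj$. Given $\psi\in\RL^{T\times A}$,
consider the matrix indexed by $A^D$ that has entries $e^{\psi(s(u),j)}$
at the positions $(u,u\circ j)$ and zeros elsewhere. It is primitive, so
its Perron root $e^{p(\psi)}$ and its positive right eigenvector $r_\psi$,
normalised to sum to one, are real-analytic in $\psi$. Define the
positive transition kernel
\[
g_\psi(j|u)=e^{\psi(s(u),j)-p(\psi)}\,\frac{r_\psi(u\circ j)}{r_\psi(u)}.
\]
Let $G_\psi$ be the law of this chain started from $x_{-D+1}^0$, let
$\mu_\psi\in\clP$ be its stationary distribution on $A^{D+1}$, and put
$z_\psi=\Pi\mu_\psi$. The factors $r_\psi$ telescope, so that, uniformly
in $x$ and locally uniformly in $\psi$,
\begin{equation}
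\log G_\psi(x)=\ip{\psi}{a(x)}-np(\psi)+O(1).
\label{eq:G}
\end{equation}

\begin{lemma}
\label{l:gibbs}
$(i)$ For all $\psi$ and all $z\in K$, $h(z)\le p(\psi)-\ip\psi z$. At
$z=z_\psi$, both sides equal $H(\mu_\psi)$.

$(ii)$ The kernel $g_\psi$ depends only on the orthogonal projection of
$\psi$ onto $V$, and $\psi\mapsto g_\psi$ is an immersion on $V$.

$(iii)$ $\nabla p(\psi)=z_\psi$, and $\psi\mapsto z_\psi$ is a
diffeomorphism from $V$ onto $K^\circ$.
\end{lemma}

\begin{pf}{Proof}
For $\mu\in\clP$, the terms involving $r_\psi$ cancel on average, and
\begin{equation}
p(\psi)-\ip\psi{\Pi\mu}=-\sum_{u,j}\mu(uj)\log g_\psi(j|u)
=H(\mu)+\sum_u\mu(u)\,\KL\big(\mu(\cdot|u)\,\|\,g_\psi(\cdot|u)\big),
\label{eq:var}
\end{equation}
where $\KL$ is the relative entropy. The last sum vanishes exactly when
$\mu=\mu_\psi$. This proves~$(i)$. It also shows that $\mu_\psi$ is the
unique maximiser of $H(\mu)+\ip\psi{\Pi\mu}$, which gives the first claim
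of~$(ii)$.

Differentiating the first equality in~(\ref{eq:var}) once and twice in a
direction $\eta$, and then setting $\mu=\mu_\psi$, gives
\[
\partial_\eta p(\psi)=\ip\eta{z_\psi},\qquad
\partial^2_\eta p(\psi)=\sum_{u,j}\mu_\psi(uj)
\big(\partial_\eta\log g_\psi(j|u)\big)^2 .
\]
If $\partial_\eta g_\psi=0$, then the derivative of~(\ref{eq:var}) shows
that $\ip\eta{\Pi\mu}$ is constant on $\clP$, so $\eta\perp V$. This
completes~$(ii)$ and shows that the Hessian of $p$ is positive definite on
$V$. Therefore $\psi\mapsto z_\psi$ is a diffeomorphism from $V$ onto an
open subset of $K^\circ$. Finally, let $z\in K^\circ$. By~(\ref{eq:var}),
$p(\psi)-\ip\psi z\ge\max_{z'\in K}\ip\psi{z'-z}$, which tends to infinity
as $\|\psi\|\to\infty$ in $V$. So the left side has a minimiser in $V$,
and there $z_\psi=z$.
\end{pf}

The next lemma shows that these chains, although they have only $d$
parameters, almost always use every context of the closure.

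\begin{lemma}
\label{l:closure}
$(i)$ Every $G_\psi$ has model $\bar T$.

$(ii)$ For almost every $\psi\in V$, the chain $G_\psi$ has model
$S\in\clT(D)$ only if $I(S)\supseteq I(\bar T)$.

$(iii)$ If $\Psi$ has a density on $V$, then $g_\Psi(\cdot|u)$ has a
density on the simplex, for each $u\in A^D$.
\end{lemma}

\begin{pf}{Proof}
For $y\in A^{D+1}$, let $E_\psi(u,y)=\sum_{i=1}^{D+1}\psi(s(uy_1^{i-1}),y_i)$.
Iterating the eigenvector equation gives
\begin{equation}
g_\psi(j|u)=
\frac{\sum_{y:\,y_1=j}e^{E_\psi(u,y)}\,r_\psi(y_2^{D+1})}
{\sum_{y}e^{E_\psi(u,y)}\,r_\psi(y_2^{D+1})}.
\label{eq:ratio}
\end{equation}
If $t$ is the suffix of $u$ in $\bar T$, then no string that contains $t$
is in $I(T)$. So every $ty_1^{i-1}$ has a suffix in $T$, and
$E_\psi(u,y)$ depends on $u$ only through $t$. This proves~$(i)$.

For~$(ii)$, let $v\in I(\bar T)$. There is a leaf of $T$ of the form
$s=v'vv''$ with $v'$ nonempty. Write $w=w_1^\ell$ for the string $s0$, so
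that $\ell\le D+1$, and let $\eta$ be the indicator of the coordinate
$(s,0)$. Then $E_\eta(u,y)$ counts the occurrences of $w$ in $uy$ that
end inside $y$.

Take the logarithmic derivative of~(\ref{eq:ratio}) at $\psi=0$, where
$r_0$ is constant. The derivative of $r_\psi$ contributes equally to the
numerator and the denominator, and so do the occurrences of $w$ that do
not cover $y_1$. What remains is
\begin{equation}
\partial_\eta\log g_0(j|u)=\sum_{i=1}^{\ell}m^{i-\ell}\,
\IND\{u\mbox{ ends in }w_1^{i-1}\}\Big(\IND\{j=w_i\}-\frac1m\Big).
\label{eq:deriv}
\end{equation}
Let $t$ be the longest proper prefix of $w$ that has $v$ as a proper
suffix. It exists, because $v'v$ is such a prefix. Choose $u\in A^D$
ending in $t$, and obtain $u'$ from $u$ by changing the first symbol of
that copy of $t$. Both $u$ and $u'$ end in $v$. A prefix of $w$ shorter
than $t$ is a suffix of both or of neither. A proper prefix of $w$ longer
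than $t$ is a suffix of neither, by the choice of $t$. So the
sums~(\ref{eq:deriv}) for $u$ and $u'$ differ in exactly one term, which
is nonzero.

By Lemma~\ref{l:gibbs}$(ii)$, the analytic function
$g_\psi(0|u)-g_\psi(0|u')$ is therefore not identically zero on $V$, and
so it is nonzero almost everywhere. Wherever it is nonzero, every model
$S$ of $G_\psi$ has $v\in I(S)$, since otherwise $u$ and $u'$ would have
the same context in $S$. There are finitely many $v$, and~$(ii)$ follows.

For~$(iii)$, note that for every positive parameter vector $\theta$ on $T$,
\begin{equation}
\psi(s,j)=\log\theta_s(j)\quad\mbox{gives}\quad
g_\psi(\cdot|u)=\theta_{s(u)},
\label{eq:embed}
\end{equation}
because the matrix is then stochastic. So the analytic map
$\psi\mapsto g_\psi(\cdot|u)$ on $V$ has a smooth right inverse. Its
derivative is thus onto at some point, and hence almost everywhere. The
preimage of a null set under such a map is null.
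\end{pf}

\begin{pf}{Proof of Proposition~\ref{p:dim}}
The polytope $K$ lies in a simplex of dimension $m|T|-1$.
Lemmas~\ref{l:gibbs}$(ii)$ and~\ref{l:closure}$(i)$ give
$d\le(m-1)|\bar T|$. The map that takes $\theta$ to the projection onto
$V$ of the vector $\psi$ in~(\ref{eq:embed}) has a smooth left inverse. So
it is an immersion, and $d\ge(m-1)|T|$. If equality holds, its image is an
open subset of $V$ on which $G_\psi$ has model $T$, and $T$ is closed by
Lemma~\ref{l:closure}$(ii)$. Conversely, if $T$ is closed, the upper and
lower bounds on $d$ coincide.
\end{pf}

We next describe a uniformly chosen type. Let $c(x)$ be the vector that
counts the blocks $x_{i-D}^i$, $1\le i\le n$, so that $a(x)=\Pi c(x)$.
Write $z(\tau)$ for the value of $z(x)$ on the type $\tau$, and $A^D$ for
the complete tree.

\begin{lemma}
\label{l:types}
$(i)$ Uniformly in $x$, $\|a(x)-nz(x)\|=O(1)$. Also, $M_n(T)\asymp n^d$
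and $z(X)\weakly Z\sim\nu$.

$(ii)$ Let $F\subset K^\circ$ be compact. Uniformly over the types $\tau$
with $z(\tau)=z_\psi\in F$, $\psi\in V$, and over $x\in\tau$,
\begin{equation}
\log G_\psi(x)=-nh_T(x)+O(1),\qquad
\log U_n(x)=-nh_T(x)-\frac d2\log n+O(1).
\label{eq:U}
\end{equation}
Moreover, conditionally on $X\in\tau$, and uniformly over these types,
\begin{equation}
\|c(X)-n\mu_\psi\|=O_P(\sqrt n),\qquad
\log\hat P(X|A^D)=\log G_\psi(X)+O_P(1).
\label{eq:inside}
\end{equation}
\end{lemma}

\begin{pf}{Proof}
View $A^{D+1}$ as the edge set of the de Bruijn graph on $A^D$, with $uj$
leading from $u$ to $u\circ j$. Let $\Lambda$ be the lattice of integer
circulations with total sum zero. It has rank $d_0=(m-1)m^D$ and spans
the linear space parallel to $\clP$. So $\Pi\Lambda$ is a lattice of rank
$d$ spanning $V$, and $\Lambda\cap\ker\Pi$ has rank $d_0-d$.

Let $\clC_n$ be the set of integer edge vectors with sum $n$ whose outflow
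minus inflow is $\delta_{u_0}-\delta_u$ for some $u\in A^D$, where
$u_0=x_{-D+1}^0$. It contains every $c(x)$. By Euler's theorem, each of
its members with all entries positive is of the form $c(x)$. For $n\ge D$
it is a union of $m^D$ cosets of $\Lambda$, each of which contains some
$c(x)$. Reading $x_{-D+1}^n$ cyclically adds $D$ blocks and produces an
element of $(n+D)\clP$, so $c(x)$ is within $O(1)$ of $n\clP$. This gives
$\|a(x)-nz(x)\|=O(1)$. It also shows that each of these cosets lies within
$O(1)$ of the affine hull of $n\clP$, and comes within $O(1)$ of every
point of that hull.

The set $\Pi\clC_n$ is a union of $J_n$ distinct cosets of $\Pi\Lambda$,
where $1\le J_n\le m^D$. Suppose that $a\in\Pi\clC_n$ and that the point of
$K$ nearest to $a/n$ is $z_\psi\in F$. Then $z_\psi$ is the orthogonal
projection of $a/n$ onto the affine hull of $K$, so
$\|a-nz_\psi\|=O(1)$. Choose $c'\in\clC_n$ within $O(1)$ of $n\mu_\psi$, in
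a coset whose image contains $a$. Then $a-\Pi c'$ is a bounded element of
$\Pi\Lambda$. It takes finitely many values, so it is the image of a
bounded element of $\Lambda$. Hence,
\begin{equation}
a=\Pi c\quad\mbox{for some }c\in\clC_n\mbox{ with }\|c-n\mu_\psi\|=O(1).
\label{eq:lift}
\end{equation}
For large $n$ this $c$ is positive, so $a$ is the count vector of a type.

Let $\rho$ be the volume of $K$ divided by the covolume of $\Pi\Lambda$.
For every continuous $\phi$ with compact support in $K^\circ$, Riemann sums
now give
\[
n^{-d}\sum_\tau\phi(z(\tau))=J_n\rho\int\phi\,d\nu+o(1).
\]
Also $n^{-d}M_n(T)\le J_n\rho+o(1)$, because all the count vectors $a(x)$ are
within $O(1)$ of $nK$. Together these prove~$(i)$.

For~$(ii)$, all constants below may depend on $F$. The first estimate
in~(\ref{eq:U}) follows from~(\ref{eq:G}), part~$(i)$ and
Lemma~\ref{l:gibbs}$(i)$. For $c=c(x)$, put
\[
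\clD(c):=\sum_uc(u)\,\KL\big(c(\cdot|u)\,\|\,g_\psi(\cdot|u)\big)
=\log\frac{\hat P(x|A^D)}{G_\psi(x)} .
\]
The linear map $(R\xi)(uj)=\xi(uj)-\xi(u)g_\psi(j|u)$ vanishes at
$\mu_\psi$. It is injective on the span of $\Lambda$, since a circulation
in its kernel is a multiple of $\mu_\psi$. And $c-n\mu_\psi$ is within
$O(1)$ of that span. Choose $\delta>0$ so that all entries of $\mu_\psi$
exceed $2\delta$ whenever $z_\psi\in F$. Pinsker's inequality gives
$\clD(c)\ge\|Rc\|^2/(2n)$, and relative entropy is bounded above by the
$\chi^2$ distance. Therefore, for some $\kappa,C>0$,
\begin{equation}
\kappa\frac{\|c-n\mu_\psi\|^2}{n}-C\le\clD(c)
\le C\frac{\|c-n\mu_\psi\|^2}{n},
\label{eq:quad}
\end{equation}
where the upper bound is asserted only for $\|c-n\mu_\psi\|\le\delta n$.

Whittle's formula~\cite[Theorem~2.1]{bill} states that the number of
strings with a given positive count vector $c\in\clC_n$ is
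$\prod_u\big[c(u)!/\prod_jc(uj)!\big]$ multiplied by a cofactor of the
identity minus the empirical transition matrix. By the matrix-tree
theorem, this cofactor is a sum, over the spanning trees directed to the
final state, of products of empirical transition probabilities. When
$\|c-n\mu_\psi\|\le\delta n$, it is thus bounded above and away from zero,
and Stirling's formula gives
\begin{equation}
G_\psi\{x:c(x)=c\}\asymp n^{-d_0/2}e^{-\clD(c)} .
\label{eq:whittle}
\end{equation}
Each of the other, polynomially many, count vectors has
$G_\psi$-probability at most $e^{-\clD(c)}$, which is exponentially small
by~(\ref{eq:quad}).

The count vectors of the strings in $\tau$ lie in at most $m^D$ cosets of
$\Lambda\cap\ker\Pi$. By~(\ref{eq:lift}), at least a constant times
$n^{(d_0-d)/2}$ of them are within $\sqrt n$ of $n\mu_\psi$.
Summing~(\ref{eq:whittle}) over these cosets, with the Gaussian
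bounds~(\ref{eq:quad}), yields
\[
G_\psi(\tau)\asymp n^{-d/2},\qquad
\sum_{x\in\tau}G_\psi(x)\frac{\|c(x)-n\mu_\psi\|^2}{n}=O(n^{-d/2}).
\]
As $G_\psi(x)\asymp e^{-nh(z_\psi)}$ on $\tau$, the first relation gives
$|\tau|\asymp n^{-d/2}e^{nh(z_\psi)}$. With $M_n(T)\asymp n^d$, this
completes~(\ref{eq:U}). The second relation gives
$\BBE[\|c(X)-n\mu_\psi\|^2\,|\,X\in\tau]=O(n)$, and~(\ref{eq:inside})
follows from Markov's inequality and~(\ref{eq:quad}).
\end{pf}

By part~$(i)$, the limiting probability that $z(X)\in F$ can be made
arbitrarily close to one by the choice of $F$. In particular, with
probability tending to one there is a unique $\Psi_n\in V$ with
$z_{\Psi_n}=z(X)$. Moreover $\Psi_n\weakly\Psi$, where $z_\Psi=Z$, and
$\Psi$ has a density on $V$. The estimates~(\ref{eq:U})
and~(\ref{eq:inside}) therefore hold at $x=X$ and $\psi=\Psi_n$, with
$O_P(1)$ in place of $O(1)$.

\begin{pf}{Proof of Theorem~\ref{t:sharp}}
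For every $t>0$,
\begin{equation}
U_n\{x:Q_n(x)\ge tU_n(x)\}\le1/t .
\label{eq:markov}
\end{equation}
Together with~(\ref{eq:U}), this gives~(\ref{eq:sharp}). Now let $B_n$ be
the set in the second claim of~$(i)$, and fix a compact $F\subset K^\circ$.
If $x\in B_n$ and $z(x)\in F$, then $Q_n(x)/U_n(x)$ is at least a constant
times $n^{\epsilon d/2}\ge n^{\epsilon/2}$. By~(\ref{eq:markov}), these
strings have $U_n$-probability $O(n^{-\epsilon/2})$. So the types with
$z(\tau)\in F$ and $|B_n\cap\tau|>n^{-\epsilon/3}|\tau|$ form a fraction
$O(n^{-\epsilon/6})$ of all types. Letting $F$ increase to $K^\circ$
proves~$(i)$.

For~$(ii)$, let $G^T$ be the mixture of the chains $G_\psi$ associated with
$T$, with $\psi$ a standard Gaussian vector in $V$. Define
\[
Q_n^\circ(x)=\frac12P_D^*(x)+\frac12\sum_{S\in\clT(D)}\pi_D(S)\,G^S(x).
\]
This sequence is consistent, being a fixed mixture of processes. Suppose
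that $z(x)=z_\psi\in F$, and that $\psi'\in V$ satisfies
$\|\psi'-\psi\|\le n^{-1/2}$. Since $\nabla p(\psi)=z(x)$, Taylor's theorem
and~(\ref{eq:G}) give $\log G_{\psi'}(x)=-nh_T(x)+O(1)$. The set of such
$\psi'$ has Gaussian measure of order $n^{-d/2}$. Hence
$\log Q_n^\circ(X)\ge-nh_T(X)-\frac d2\log n+O_P(1)$, as required.
\end{pf}

\begin{pf}{Proof of Theorem~\ref{t:mix}}
Let $Q_{n,S}(x)$ be the product over $s\in S$ in~(\ref{eq:mix}). Since
$\clT(D)$ is finite, it suffices to bound each $Q_{n,S}$.

\medskip\noindent
{\em Case 1: $I(S)\not\supseteq I(\bar T)$.} For a probability vector
$\mu$ on $A^{D+1}$, let $H_S(\mu)$ be the conditional entropy of the last
symbol given its context in $S$. This is continuous in $\mu$, and
$\hat h_S(x)=H_S(c(x)/n)$. So, by~(\ref{eq:inside}),
\begin{equation}
\hat h_S(X)-h_T(X)\weakly H_S(\mu_\Psi)-H(\mu_\Psi).
\label{eq:under}
\end{equation}
The limit is nonnegative, and it vanishes only if $G_\Psi$ has model $S$.
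By Lemma~\ref{l:closure}$(ii)$, it is positive with probability one. Since
$Q_{n,S}\le e^{-n\hat h_S}$, it follows that
$Q_{n,S}(X)=e^{-nh_T(X)}O_P(n^{-r})$ for every $r>0$.

\medskip\noindent
{\em Case 2: $I(S)\supseteq I(\bar T)$.} Now every $G_\psi$ has model $S$,
so $G_{\Psi_n}(X)\le\hat P(X|S)\le\hat P(X|A^D)$. By~(\ref{eq:U})
and~(\ref{eq:inside}),
\begin{equation}
n\hat h_S(X)=nh_T(X)+O_P(1).
\label{eq:over}
\end{equation}
With $\hat\theta_s=a_s/M_s$, we have
\[
Q_{n,S}(X)=e^{-n\hat h_S(X)}\prod_{s\in S}Y_s,\qquad
Y_s=\int e^{-M_s\KL(\hat\theta_s\|\vartheta)}\,w_{n,S,s}(d\vartheta).
\]
We claim that $Y_s=O_P(n^{-(m-1)/2})$ for each $s\in S$. The reason is
that each $\hat\theta_s$ on its own is spread over the simplex, even
though jointly they lie near a set of dimension $d$.

Choose $u\in A^D$ ending in $s$, and define the smooth map
$\Theta(z_\psi)=g_\psi(\cdot|u)$ on $K^\circ$. By
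Lemma~\ref{l:closure}$(iii)$, $\Theta(Z)$ has a density $f$. Let
$Z_n=z(X)+\xi/n$, where $\xi$ is independent of $X$ and uniform on the unit
ball of $V$. Different types have different integer count vectors, each
within $O(1)$ of $nz(\tau)$. So any ball of radius $1/n$ contains
$z(\tau)$ for a bounded number of types $\tau$. Since $M_n(T)\asymp n^d$,
the law of $Z_n$ restricted to $K^\circ$ is at most $C\nu$, with $C$
independent of $n$.

By~(\ref{eq:inside}), $n/M_s=O_P(1)$ and
$\hat\theta_s=\Theta(Z_n)+O_P(n^{-1/2})$. Therefore, given $\epsilon>0$,
there is a constant $B\ge1$ such that the event
\[
\mathcal E=\big\{Z_n\in K^\circ,\ M_s\ge n/B,\
\|\hat\theta_s-\Theta(Z_n)\|\le B/\sqrt n,\ f(\Theta(Z_n))\le B\big\}
\]
has probability at least $1-\epsilon$ for all large $n$. On $\mathcal E$,
Pinsker's inequality gives
\[
M_s\KL(\hat\theta_s\|\vartheta)\ge\frac n{2B}\|\hat\theta_s-\vartheta\|^2
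\ge\frac n{4B}\|\Theta(Z_n)-\vartheta\|^2-\frac B2 .
\]
By Fubini's theorem,
\[
\BBE[Y_s\IND_{\mathcal E}]\le CBe^{B/2}
\iint e^{-n\|\vartheta'-\vartheta\|^2/(4B)}\,d\vartheta'\,w_{n,S,s}(d\vartheta)
=O(n^{-(m-1)/2}),
\]
whatever the prior $w_{n,S,s}$. Markov's inequality proves the claim, and so
\[
Q_{n,S}(X)=e^{-nh_T(X)}\,O_P\big(n^{-(m-1)|S|/2}\big).
\]

In Case~2 we have $|S|\ge|\bar T|$, with equality only for $S=\bar T$. The
two cases together give~(\ref{eq:mixbound}). For $P_D^*$, the
bounds~(\ref{eq:KT}) and~(\ref{eq:over}) show that the single term
$S=\bar T$ attains~(\ref{eq:mixbound}). The ratio of any other term to
this one is $O_P(n^{-1/2})$, which proves the statement about the posterior.
\end{pf}

\begin{pf}{Proof of Theorem~\ref{t:dich}}
If $T$ is closed, then $d=(m-1)|T|$ and every $G_\psi$ has model $T$.
Hence $h=\hat h$ on $K^\circ$. The points of $K^\circ$ have positive entries,
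and $\hat h$ is smooth near them, so $n\hat h_T(x)=nh_T(x)+O(1)$ uniformly
for $z(x)$ in a compact subset of $K^\circ$. The proof of
Theorem~\ref{t:sharp}$(i)$ now applies with $\hat h_T$ in place of $h_T$.

If $T$ is not closed, then~(\ref{eq:under}) applies to $S=T$, and its
almost surely positive limit is $\hat h(Z)-h(Z)$. By Theorem~\ref{t:mix},
$\frac1n\log P_D^*(X)+h_T(X)\to0$ in probability. This gives the stated
convergence. It follows that the strings satisfying~(\ref{eq:claim}) have
$U_n$-probability tending to zero. The fraction of types in which they make
up at least one half is at most twice that probability.
\end{pf}

For the last theorem we need some properties of a random tree. Put
$L=\lceil3\log_mk\rceil$ and $b=L^5$. A {\em node} of $T$ is a leaf or an
internal node.

\begin{lemma}
\label{l:random}
Let $T$ be uniform among the proper $m$-ary trees with $k$ internal nodes.
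The following hold with probability tending to one as $k\to\infty$.
\begin{itemize}
\item[$(a)$] The depth of $T$ is at most $L\sqrt k$, at most $L^3$ nodes
have depth at most $L$, and $\sum_{s\in T}1/|s|\le L\sqrt k$.
\item[$(b)$] If $|t|\ge L$ and both $tv$ and $tv'$ are nodes, then $v=v'$.
\item[$(c)$] For every leaf $s=s_1^\ell$ with $\ell>2L$, each string
$s_{i-L}^{i-1}$ with $L<i\le\ell-L$ has a suffix $\sigma_i\in T$, and
\[
\sup_\theta\prod_{i=L+1}^{\ell-L}\theta_{\sigma_i}(s_i)\le m^{b-\ell}.
\]
\end{itemize}
\end{lemma}

\begin{pf}{Proof}
The tree is a critical Galton--Watson tree with offspring in $\{0,m\}$,
conditioned to have $mk+1$ nodes. For such trees, the expected number of
nodes at depth $r\ge1$ is at most $Cr$~\cite{janson}, and the probability
that the depth exceeds $r$ is at most $Ce^{-r^2/(Ck)}$~\cite{adj}, where
$C$ depends only on $m$. In particular,
$\BBE\sum_s1/|s|\le C\sqrt k+|T|/\sqrt k=O(\sqrt k)$. These facts and
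Markov's inequality give~$(a)$.

We may generate $T$ from a uniform tree $T'$ by applying independent
uniform permutations to the labels of the $m$ edges below each internal
node. Condition on $T'$.

It suffices to prove~$(b)$ for $|t|=L$, since a suffix of a node is a node.
Consider two downward paths of $L$ edges that start at different nodes,
the second at least as deep as the first. The node from which the $i$th
edge of the second path leaves differs from those of the earlier edges of
both paths, and from that of the $i$th edge of the first path. So, given
the labels of all those edges, the two $i$th labels agree with
probability $1/m$. The two paths therefore carry the same string with
probability $m^{-L}\le k^{-3}$. There are at most $mk$ paths, so~$(b)$
fails with probability at most $m^2/k$.

For~$(c)$, let $T_L$ be $T$ truncated at depth $L$. By~$(a)$, which depends
only on $T'$, we may assume that $|T_L|\le L^3$. Condition also on the
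permutations at depths less than $L$. This fixes $T_L$. For a given leaf
of $T'$ of depth $\ell>2L$, the symbols $s_1,\ldots,s_{\ell-L}$ of the
corresponding leaf of $T$ remain independent and uniform. Let $\hat P_s$
be the maximised likelihood of $s_{L+1}^{\ell-L}$ under the model $T_L$,
with initial context $s_1^L$. A maximised likelihood sums to at most one
over each type, and $\ell\le k$, so
\[
\BBE\big[m^{\ell-2L}\hat P_s\big]\le(k+1)^{mL^3}.
\]
There are at most $mk$ leaves. So, with probability at least $1-m/k$, all
those of depth $\ell>2L$ satisfy
\[
\hat P_s\le k^2(k+1)^{mL^3}m^{2L-\ell}\le m^{mL^4+3L-\ell}\le m^{b-\ell},
\]
for large $k$. Finally, under~$(b)$ the string $s_{i-L}^{i-1}$ is not a
node, because $s_{i-L}^\ell$ is one. So it has a proper suffix
$\sigma_i\in T$, and this is also its context in $T_L$.
\end{pf}

\begin{pf}{Proof of Theorem~\ref{t:typ}}
Let $k$ be large, and fix a tree with properties~$(a)$--$(c)$.

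The members of $I(\bar T)$ are the prefixes of the members of $I(T)$.
By~$(b)$, no string of length at least $L$ is a prefix of two different
nodes. Hence
\[
\sum_{v\in I(T)}(|v|-L)\le|I(\bar T)|\le1+\sum_{v\in I(T)}|v|\le1+Lk^{3/2}.
\]
By the Cauchy--Schwarz inequality and~$(a)$,
\[
m\sum_{v\in I(T)}(|v|+1)\ge\sum_{s\in T}|s|\ge\frac{|T|^2}{L\sqrt k}
\ge\frac{k^{3/2}}L .
\]
Since $d=O(k)$ and $L=O(\log k)$, part~$(i)$ follows.

For part~$(ii)$, call a leaf {\em long} if $|s|\ge2b$, and let $\clW$ be the
set of long leaves. By~$(a)$, at most $2L^6\sqrt k$ leaves are not long.
Two different occurrences of leaves in a string end at different
positions, so~$(b)$ implies:
\begin{equation}
\mbox{Two different occurrences of leaves share fewer than $L$ positions.}
\label{eq:overlap}
\end{equation}
In particular, no occurrence of a long leaf contains another. Define
\[
\gamma(z)=\sum_{s\in\clW}(|s|-b)\,z(s),
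\]
which is roughly the fraction of a string that is covered by long leaves.
We show that $\gamma$ controls both entropies, and that it is close to one
on most of $K$.

\medskip\noindent
{\em Step 1: $\hat h(z)\ge\gamma(z)\log m$ on $K$.}
Remove the first $L$ and the last $L$ positions from each occurrence of a
long leaf inside $x_1^n$. By~(\ref{eq:overlap}), the remaining blocks are
disjoint. By~$(c)$, the block coming from a leaf $s$ contributes a factor
of at most $m^{b-|s|}$ to the likelihood, for any $\theta$. At most $D$ of
the occurrences counted by $a(x)$ do not lie inside $x_1^n$. Hence
$\hat h(a(x)/n)\ge\gamma(a(x)/n)\log m-O(1/n)$. By
Lemma~\ref{l:types}$(i)$, every $z\in K$ is a limit of vectors $a(x)/n$ as
$n\to\infty$, and the claim follows.

\medskip\noindent
{\em Step 2: $h(z)\le(1-\gamma(z))\log m+1/k$ on $K$.}
Let $\psi(s,j)=(|s|-b)\log m$ for $s\in\clW$, and $\psi(s,j)=0$ otherwise.
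By~(\ref{eq:G}), $p(\psi)=\lim_n\frac1n\log\sum_xe^{\ip\psi{a(x)}}$. Group
the strings according to the list of their long contexts and the times at
which these occur. An entry $s$ of such a list prescribes the last $|s|-L$
symbols of its occurrence. By~(\ref{eq:overlap}), these sets of positions
are disjoint, and at most $D$ of the positions are in the initial context.
So at most $m^{n+D-\sum(|s|-L)}$ strings share a list, where the sum is over
its entries. Summing over all lists,
\[
\sum_xe^{\ip\psi{a(x)}}\le m^{n+D}\big(1+|T|m^{L-b}\big)^n .
\]
Thus $p(\psi)\le\log m+1/k$, and Lemma~\ref{l:gibbs}$(i)$ gives the claim.

\medskip\noindent
{\em Step 3: $\nu\{\gamma\le1-\eta\}\to0$ as $k\to\infty$, where
$\eta=L^8/\sqrt k$.}
Let $K'$ be the projection of $K$ onto the $q=m|\clW|$ coordinates $(s,j)$
with $s\in\clW$. Then $k\le q\le m^2k$, and $q':=d-q\le2mL^6\sqrt k$.

By~(\ref{eq:overlap}), the constant sequence contains no long leaf, so
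$0\in K'$. For $s\in\clW$, the periodic sequence $\cdots sjsj\cdots$ contains
no long leaves other than the displayed copies of $s$. Indeed, any other
occurrence would share fewer than $L$ positions with each copy, and so would
have length less than $2L$. Giving this sequence a uniform phase shows that
$K'$ contains the vector with the single nonzero entry $1/(|s|+1)$ at
$(s,j)$. By convexity, $K'$ contains the simplex
\[
\Sigma=\Big\{y\in[0,\infty)^q:\sum_{s\in\clW,\,j\in A}(|s|+1)\,y(s,j)\le1\Big\}.
\]

Let $f(y)$ be the $q'$-dimensional volume of the fibre of $K$ over
$y\in K'$, with $f=1$ if $q'=0$. The projection of $\nu$ has density
proportional to $f$. Let $f^*=\sup f$, and choose $y^*$ with
$f(y^*)\ge f^*/2$. For $y\in\Sigma$, the fibre over $y^*/q+(1-1/q)y$ contains
a translate of the fibre over $y^*$ scaled by $1/q$. Therefore
\[
\int f\ge\tfrac12f^*q^{-q'}(1-1/q)^q\,{\rm vol}(\Sigma)
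\ge\tfrac18f^*q^{-q'}\,{\rm vol}(\Sigma).
\]
The set $\{\gamma\le1-\eta\}$ projects into the simplex
$\{y\ge0:\sum(|s|-b)y(s,j)\le1-\eta\}$. Comparing the volumes of the two
simplices,
\[
\nu\{\gamma\le1-\eta\}\le8q^{q'}(1-\eta)^q
\prod_{s\in\clW}\Big(\frac{|s|+1}{|s|-b}\Big)^m
\le8\exp\Big(q'\log q-\eta k+4mb\sum_{s\in\clW}\frac1{|s|}\Big).
\]
The two positive terms in the exponent are $O(L^7\sqrt k)$, with a constant
depending only on $m$, whereas $\eta k=L^8\sqrt k$. This proves the claim.

\medskip\noindent
{\em Step 4: $h\ge1/(16mL^2\sqrt k)$ outside a set of $\nu$-measure at most
$2/L$.}
By~$(b)$, a long leaf $s$ is not a prefix of an internal node, so it is
also a leaf of $\bar T$. For $z=z_\psi$, Lemma~\ref{l:closure}$(i)$ then gives
$g_\psi(j|u)=z(s,j)/z(s)$ for every $u$ ending in $s$. The entropy of a
probability vector $\vartheta$ is at least
$1-\max_j\vartheta(j)\ge\min\{\vartheta(0),\vartheta(1)\}$. So, on $K^\circ$,
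\[
h(z)=H(\mu_\psi)\ge\sum_{s\in\clW}\min\{z(s,0),z(s,1)\}.
\]
Fix $s\in\clW$. Since $\Sigma\subset K'$ and $|s|\le L\sqrt k$, some
$z^*\in K$ has both $z^*(s,0)$ and $z^*(s,1)$ at least $1/(4L\sqrt k)$. Put
$\delta=1/(Ld)$. The set $\delta z^*+(1-\delta)K\subset K$ has $\nu$-measure
$(1-\delta)^d\ge1-1/L$, and on it the term of the sum indexed by $s$ is at
least $\delta/(4L\sqrt k)$. By Markov's inequality, outside a set of measure
at most $2/L$, at least half of the terms are this large. As
$|\clW|\ge|T|/2$ and $d\le m|T|$, the claim follows.

\medskip
The four steps show that, on a subset of $K$ whose $\nu$-measure tends to
one as $k\to\infty$, uniformly over trees satisfying~$(a)$--$(c)$,
\[
\hat h\ge(1-\eta)\log m,\qquad
\frac1{16mL^2\sqrt k}\le h\le\eta\log m+\frac1k .
\]
For each fixed tree, $h$ is continuous on $K^\circ$, so
Theorem~\ref{t:mix} and Lemma~\ref{l:types}$(i)$ give
\[
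\Big(\hat h_T(X),\,-\frac1n\log P_D^*(X)\Big)\weakly\big(\hat h(Z),h(Z)\big),
\qquad\mbox{as }n\to\infty .
\]
The inequalities in~$(ii)$ define an open set, and $L=O(\log k)$. The
portmanteau theorem completes the proof.
\end{pf}

\begin{thebibliography}{99}\small

\bibitem{adj}
L.~Addario-Berry, L.~Devroye and S.~Janson.
Sub-Gaussian tail bounds for the width and height of conditioned
Galton--Watson trees. {\em Ann. Probab.}, 41(2), 2013.

\bibitem{bill}
P.~Billingsley. Statistical methods in Markov chains.
{\em Ann. Math. Statist.}, 32(1), 1961.

\bibitem{ccc}
I.~Csisz\'ar, T.M.~Cover and B.-S.~Choi.
Conditional limit theorems under Markov conditioning.
{\em IEEE Trans. Inform. Theory}, 33(6), 1987.

\bibitem{iri}
N.~Iri and O.~Kosut. Fine asymptotics for universal one-to-one
compression of parametric sources. arXiv:1612.06448, 2016.

\bibitem{janson}
S.~Janson. Random cutting and records in deterministic and random trees.
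{\em Random Structures Algorithms}, 29(2), 2006.

\bibitem{K}
I.~Kontoyiannis. Context-tree weighting and Bayesian Context Trees:
Asymptotic and non-asymptotic justifications. arXiv:2211.02676, 2022.

\bibitem{bct}
I.~Kontoyiannis, L.~Mertzanis, A.~Panotopoulou, I.~Papageorgiou and
M.~Skoularidou. Bayesian Context Trees: Modelling and exact inference for
discrete time series. {\em J. R. Stat. Soc. Ser. B}, 84(4), 2022.

\bibitem{msw04}
\'A.~Mart\'in, G.~Seroussi and M.J.~Weinberger.
Linear time universal coding and time reversal of tree sources via FSM
closure. {\em IEEE Trans. Inform. Theory}, 50(7), 2004.

\bibitem{msw12}
\'A.~Mart\'in, G.~Seroussi and M.J.~Weinberger.
Type classes of context trees.
{\em IEEE Trans. Inform. Theory}, 58(7), 2012.

\bibitem{msw14}
\'A.~Mart\'in, G.~Seroussi and M.J.~Weinberger.
Universal enumerative coding for tree models.
{\em IEEE Trans. Inform. Theory}, 60(3), 2014.

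\bibitem{nagaoka}
H.~Nagaoka. The exponential family of Markov chains and its information
geometry. In {\em Proc. 28th Symposium on Information Theory and Its
Applications}, 2005.

\bibitem{ris83}
J.~Rissanen. A universal data compression system.
{\em IEEE Trans. Inform. Theory}, 29(5), 1983.

\bibitem{ris84}
J.~Rissanen. Universal coding, information, prediction, and estimation.
{\em IEEE Trans. Inform. Theory}, 30(4), 1984.

\bibitem{tb}
J.~Takeuchi and A.R.~Barron. Stochastic complexity for tree models.
In {\em Proc. IEEE Information Theory Workshop}, 2014.

\bibitem{tk}
J.~Takeuchi and T.~Kawabata. Exponential curvature of Markov models.
In {\em Proc. IEEE International Symposium on Information Theory}, 2007.

\bibitem{tn}
J.~Takeuchi and H.~Nagaoka. Information geometry of the family of Markov
kernels defined by a context tree.
In {\em Proc. IEEE Information Theory Workshop}, 2017.

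\bibitem{wmf}
M.J.~Weinberger, N.~Merhav and M.~Feder.
Optimal sequential probability assignment for individual sequences.
{\em IEEE Trans. Inform. Theory}, 40(2), 1994.

\bibitem{wst}
F.M.J.~Willems, Y.M.~Shtarkov and T.J.~Tjalkens.
The context-tree weighting method: Basic properties.
{\em IEEE Trans. Inform. Theory}, 41(3), 1995.

\bibitem{zhang}
T.~Zhang. Perfect memory context trees in time series modeling.
arXiv:1610.08910, 2016.

\end{thebibliography}

\end{document}
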